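# Tight Bounds on the Size of Partial Rooted Forests in the Friedkin–Johnsen Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how large a partial rooted forest can be. Sun, Sun, Zhou and Zhang introduced these forests to estimate opinion-based quantities of the Friedkin–Johnsen (FJ) model from $p$ uniformly sampled seeds, and bounded the expected number $r$ of nodes per seed in terms of the average degree. We prove that, over unweighted simple graphs with $n$ nodes and average degree at most $d\ge1$, the maximum of $r$ is
$$\Theta\Big(\min\big\{d,\ (dn/p)^{1/3},\ (n/p)^{3/5}\big\}\Big).$$
In particular, the expected size is $O(p^{2/5}n^{3/5})$ at every density. As a consequence, a uniform rooted spanning forest of a simple graph leaves $O(n^{8/5})$ edges between different trees in expectation, and this exponent is optimal. We also determine the worst-case expected sampling time, and show that the time is not always proportional to the size.

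## 1 Introduction

The Friedkin–Johnsen model [7] describes how people balance their own views against those of their neighbors. Its equilibrium has a combinatorial description: the expressed opinion of a node is the expected internal opinion of its root in a uniform rooted spanning forest [5, 16]. Forest sampling has therefore become a common tool for computing and optimizing opinions.

To avoid sampling a whole forest, Sun, Sun, Zhou and Zhang [15] generate only the paths from $p$ random seeds to their roots. Their complexity bounds are expressed through one parameter $r$, the expected size of this *partial rooted forest* divided by $p$. They bound $r$ by the length of an absorbing random walk, which is of the order of the average degree $\bar d$. Their measurements are much smaller: on Orkut, $\bar d=76.3$ and $r=13.6$. The walk-length bound ignores both loop erasure and the merging of paths, and it is vacuous once $\bar d\ge n/p$. It is thus natural to ask how much these two effects are guaranteed to save.

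We answer this question up to absolute constants, for unweighted simple graphs and uniformly sampled seeds. Our contributions are the following.

- We prove that $r=O\big(((1+\bar d)n/p)^{1/3}\big)$ and $r=O\big((n/p)^{3/5}\big)$. For a single seed in a graph with $m$ edges, we obtain $r\le(n+2m)^{1/3}$.
- We construct graphs attaining the minimum of these bounds and the walk-length bound, for every $n$, every $p$ and every upper limit $d\ge1$ on the average degree. The worst case changes its behavior at $d=(n/p)^{1/2}$ and at $d=(n/p)^{4/5}$.
- We determine the maximum order of the expected number of edges between different trees, and of the expected sampling time. The latter analysis corrects a running-time statement of [15].

## 2 Related Work

Opinion-based quantities have been computed by Laplacian solvers [18], local random walks [14] and spanning forests [16]. Forest methods rest on Wilson's algorithm [17], and the underlying measure is studied in [2]. The closest work to ours is [15]. To our knowledge, its walk-length bound is the best previous general bound on $r$, apart from the trivial $n/p$.

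Distances in uniform spanning trees have been studied under spectral or high-dimensionality assumptions [6, 13] and under linear minimum degree [1]. The characteristic scale in these settings is $\sqrt n$. Cai [4] recently proved a lower bound of this order on all transitive graphs. He also bounded the expected path length in rooted forests of transitive graphs, where his upper bound is again the walk length [4, Proposition 5.2]. Our upper bounds need no regularity, expansion or symmetry.

Several of our tools have precedents. Lawler bounded the growth exponent of loop-erased walk on $\mathbb Z^2$ and $\mathbb Z^3$ through the third moment of an escape probability [9, Chapter 7], [10]. Lemma 4.3 carries his idea to arbitrary graphs and to walks stopped on an existing forest. Switching edges is a standard way to study random trees; see, for example, [3]. Mészáros and Peled [12] compare spanning trees with independent parent choices through relative entropy, and we use a weighted comparison of this kind along one path. The counting in Section 6.1 is a rooted variant of the two-component forest identities of Kassel, Kenyon and Wu [8].

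## 3 Preliminaries

### 3.1 Graph and Forest Matrix

Throughout, $\mathcal G=(V,E)$ is an unweighted simple undirected graph with $n$ nodes, $m$ edges and average degree $\bar d=2m/n$. Node $x$ has neighbor set $N_x$, and we put $c_x=1+|N_x|$. Let $L$ be the Laplacian, $Q=I+L$, and $\Omega=Q^{-1}=(\omega_{xy})$ the forest matrix. This matrix maps internal opinions to equilibrium opinions and is doubly stochastic. Since $Q\Omega=I$, we have the known bound [16]
$$c_x\omega_{xx}=1+\sum_{y\in N_x}\omega_{yx}\le2. \tag{1}$$
We write $Q_W$ for the principal submatrix on $W\subseteq V$, and $Q_W^{-1}$ for its inverse.

### 3.2 Partial Rooted Forests

We encode a rooted spanning forest by an acyclic parent map $\pi$ with $\pi(x)\in N_x\cup\{\rho\}$, where $\pi(x)=\rho$ means that $x$ is a root. The *path of $x$* is the sequence $x,\pi(x),\ldots$ ending at its root, and $\operatorname{depth}(x)$ is its number of nodes. Node $x$ is a *descendant* of every node on its path, including itself. Let $\Phi$ be a uniform rooted spanning forest.

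The *absorbing walk* at $x$ moves to each neighbor with probability $1/c_x$ and is absorbed with probability $1/c_x$. Algorithm PFS of [15] treats one seed per round. It runs this walk from the seed until the walk is absorbed or meets the current forest, and then adds the loop erasure of the trajectory.

These are the initial rounds of Wilson's algorithm, which produces $\Phi$ for any order of starting nodes [17]. Hence the output $\phi$ is the union of the paths of the seeds in $\Phi$, with $\Phi$ independent of the seeds. For a uniform $p$-element seed set, define
$$r(\mathcal G,p)=\mathbb E|V_\phi|/p,$$
where $V_\phi$ is the node set of $\phi$.

> **Problem 1 (Worst-Case Forest Size).** Given $1\le p\le n$ and $d\ge1$, determine the maximum $R(n,p,d)$ of $r(\mathcal G,p)$ over graphs with $n$ nodes and $\bar d\le d$.

### 3.3 Walks on a Subset of Nodes

For $W\subseteq V$, the *$W$-walk* is the absorbing walk that is also killed on leaving $W$. At $x$ it dies with probability $\kappa_x/c_x$, where $\kappa_x=1+|N_x\setminus W|$. Starting from $z$, its expected number of visits to $x$ is $(Q_W^{-1})_{zx}c_x$. Put $h=Q_W^{-1}\mathbf 1$. Since $Q_W^{-1}\kappa=\mathbf 1$, we have $0<h\le1$.

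We use the classical formula for loop-erased walk [9, 11]. The loop erasure of the $W$-walk from $x_1$ equals a given self-avoiding path $\eta=(x_1,\ldots,x_\ell)$ in $W$ with probability
$$P_W(\eta)=\kappa_{x_\ell}\prod_{i=1}^{\ell}\big(Q_{W\setminus\{x_1,\ldots,x_{i-1}\}}^{-1}\big)_{x_ix_i}
=\kappa_{x_\ell}\frac{\det Q_{W\setminus\eta}}{\det Q_W}. \tag{2}$$
Additional killing reduces the number of visits, so (1) gives
$$P_W(\eta)\le\kappa_{x_\ell}\prod_{i=1}^\ell\frac2{c_{x_i}}. \tag{3}$$

For $U\subseteq W$, let $b_U(z)$ be the probability that the $W$-walk from $z$ visits $U$, counting time zero. For $x\in U$, let $e_U(x)$ be the probability that the $W$-walk from $x$ dies without returning to $U$. Decomposing at the last visit to $U$ yields
$$b_U(z)=\sum_{x\in U}(Q_W^{-1})_{zx}\,c_xe_U(x).$$
Summing against $\mathbf 1$ and against $\kappa$, we obtain
$$\sum_{z\in W}b_U(z)=\sum_{x\in U}h(x)c_xe_U(x),\qquad
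\operatorname{cap}(U):=\sum_{z\in W}\kappa_zb_U(z)=\sum_{x\in U}c_xe_U(x). \tag{4}$$

## 4 Upper Bounds on the Size of Partial Rooted Forests

### 4.1 One Branch and Its Descendants

We first take independent uniform seeds $v_1,v_2,\ldots$ and study round $k$, where $1\le k\le n$. Set $s=n/k$.

Let $F$ be the node set of the forest after $k-1$ rounds, and let $W=V\setminus F$. The *branch* $\gamma=(x_1,\ldots,x_\ell)$ consists of the nodes added in round $k$. It is empty if $v_k\in F$. Given $F$, the expected number of visits of the $k$-th walk to $x\in W$ is
$$\frac1n\sum_{v\in W}(Q_W^{-1})_{vx}c_x=\frac{c_xh(x)}n. \tag{5}$$

Let $B$ be the set of descendants in $\Phi$ of nodes of $\gamma$. Write $b=b_\gamma$ and $\beta=\sum_{z\in W}b(z)$. By Wilson's algorithm, $\beta$ is the conditional expectation of $|B|$ given the first $k$ rounds. The following lemma captures the effect of the earlier seeds.

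**Lemma 4.1.** *We have $\mathbb E\beta=\mathbb E|B|\le s$ and $\mathbb E\beta^2\le2s^2$.*

*Proof.* Fix $\Phi$, $v_k$ and $t\in(0,n]$. Let $y$ be the first node on the path of $v_k$ with at least $t$ descendants. If $|B|\ge t$, then $y$ exists and lies on $\gamma$, so none of $v_1,\ldots,v_{k-1}$ is a descendant of $y$. Therefore
$$\mathbb P(|B|\ge t)\le(1-t/n)^{k-1}.$$
Integration gives $\mathbb E|B|\le n/k$ and $\mathbb E|B|^2\le2n^2/(k(k+1))$. Jensen's inequality finishes the proof. ∎

### 4.2 A Cube-Root Bound

Put $e_i=e_{\{x_1,\ldots,x_i\}}(x_i)$. If these escape probabilities are large, the branch gains capacity quickly. If they are small, the walk needs many steps to build it. We now make both statements precise.

**Lemma 4.2.** *For every $U\subseteq W$ and every $f:W\to[0,\infty)$ determined by $F$,*
$$\sum_{i:\,x_i\in U}c_{x_i}e_i^2\le\operatorname{cap}(\gamma\cap U), \tag{6}$$
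$$\mathbb E\Big[\sum_{i=1}^\ell\frac{f(x_i)}{e_i}\,\Big|\,F\Big]=\frac1n\sum_{x\in W}f(x)c_xh(x). \tag{7}$$

*Proof.* Let $A\subset W$, $x\in W\setminus A$ and $A'=A\cup\{x\}$. Let $H(z)$ be the probability that the $W$-walk from $z$ first enters $A'$ at $x$. The Markov property gives
$$b_{A'}(z)-b_A(z)=H(z)\,(1-b_A(x))\ge H(z)\,e_{A'}(x).$$
A trajectory $z=z_0,\ldots,z_j=x$ counted by $H(z)$ contributes $\kappa_z\prod_{i<j}c_{z_i}^{-1}$ to $\kappa_zH(z)$. This is $c_x$ times the probability of following the reversed trajectory and then dying. Hence $\sum_z\kappa_zH(z)=c_xe_{A'}(x)$, and
$$\operatorname{cap}(A')-\operatorname{cap}(A)\ge c_xe_{A'}(x)^2.$$
Insert the nodes of $\gamma\cap U$ in their order along $\gamma$. Escape probabilities decrease as the set grows, so (6) follows.

For (7), fix a self-avoiding path $\eta$ in $W$ ending at $x$. Let $\mu(\eta)$ be the expected number, given $F$, of times at which the current loop erasure of the $k$-th walk equals $\eta$. The branch begins with $\eta$ exactly when the walk never returns to $\eta$ after one such time, and this time is unique. Thus
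$$\mathbb P(\gamma\text{ begins with }\eta\mid F)=\mu(\eta)\,e_\eta(x).$$
The sum of $\mu(\eta)$ over all $\eta$ ending at $x$ is the quantity (5). Multiplying by $f(x)/e_\eta(x)$ and summing over $\eta$ proves (7). ∎

**Lemma 4.3.** *For a fixed set $X\subseteq V$, let $\sigma=\frac1n\sum_{x\in X}\sqrt{c_x}$. Then*
$$\mathbb E|\gamma\cap X|\le7s^{1/3}\sigma^{2/3}.$$
*For $k=1$, the factor $7$ can be replaced by $1$.*

*Proof.* For $j\ge0$, let $U_j=\{x\in X\cap W:2^{-j-1}<h(x)\le2^{-j}\}$. By (6) and (4),
$$\sum_{i:\,x_i\in U_j}c_{x_i}e_i^2\le\operatorname{cap}(\gamma\cap U_j)\le2^{j+1}\sum_zb_{\gamma\cap U_j}(z)\le2^{j+1}\beta.$$
By (7),
$$\mathbb E\sum_{i:\,x_i\in U_j}\frac1{\sqrt{c_{x_i}}\,e_i}\le2^{-j}\sigma.$$
Since $1=(c_{x_i}e_i^2)^{1/3}(\sqrt{c_{x_i}}\,e_i)^{-2/3}$, Hölder's inequality and Lemma 4.1 give
$$\mathbb E|\gamma\cap U_j|\le(2^{j+1}s)^{1/3}(2^{-j}\sigma)^{2/3}=2^{(1-j)/3}s^{1/3}\sigma^{2/3}.$$
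The coefficients sum to less than $7$. For $k=1$ we have $h\equiv1$, and the same argument applies directly to $X$ with no powers of two. ∎

### 4.3 A Bound Independent of the Degrees

Lemma 4.3 controls the low-degree nodes of a branch. For the others we need two further facts. The first says that a walk started on the branch rarely escapes from the whole branch.

**Lemma 4.4.** *We have $\mathbb E\sum_{x\in\gamma}e_\gamma(x)\le2\sqrt s$.*

*Proof.* By (5), the expected number of nodes $x\in\gamma$ with $c_xh(x)\le\sqrt s$ is at most $\sqrt s$. By (4), the remaining nodes contribute at most $\beta/\sqrt s$ to the sum. Apply Lemma 4.1. ∎

The second fact says that a branch has few shortcuts of length one or two. Let $m(\gamma)$ be the number of edges of $\mathcal G$ with both ends on $\gamma$, and put
$$\delta_z=|N_z\cap\gamma|,\qquad Y=\sum_{z\in W\setminus\gamma}\frac{\delta_z(\delta_z-1)}{c_z}.$$

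**Lemma 4.5.** *We have $\mathbb E\,m(\gamma)\le s$ and $\mathbb EY\le2s$.*

*Proof.* Condition on the first $k-1$ rounds and on the seed $v_k\in W$. Then $\Phi$ is uniform among the forests with the given parents on $F$. Both switchings below preserve those parents.

Suppose $x_ix_j\in E$ with $j\ge i+2$. Change the parent of $x_i$ to $x_j$. This gives a forest $\Phi'$ with branch $\gamma'=(x_1,\ldots,x_i,x_j,\ldots,x_\ell)$. Record the node $w=x_{i+1}$, which lies in $B(\Phi')\setminus\gamma'$.

The pair $(\Phi',w)$ determines $(\Phi,i,j)$. Indeed, $x_j$ is the first node of $\gamma'$ on the path of $w$, the node $x_i$ precedes it on $\gamma'$, and $w$ is the old parent of $x_i$. The expected number of such edges is therefore at most $\mathbb E(|B|-|\gamma|)$. Adding the edges of the branch itself gives $\mathbb E\,m(\gamma)\le\mathbb E|B|\le s$.

Now suppose $z\in W\setminus\gamma$ is adjacent to $x_i$ and $x_j$, where $i<j$. Change the parent of $x_i$ to $z$ and the parent of $z$ to $x_j$. The path of $x_j$ contains neither modified node, so no cycle arises. The new forest $\Phi'$ has branch $\gamma'=(x_1,\ldots,x_i,z,x_j,\ldots,x_\ell)$. Again record $w=x_{i+1}\in B(\Phi')$.

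As before, $(\Phi',w)$ determines $x_j$, and hence its two predecessors $z$ and $x_i$. Only the old parent of $z$ remains unknown, and it has at most $c_z$ possible values. Give each tuple $(\Phi,z,i,j)$ weight $1/c_z$. Each pair $(\Phi',w)$ then receives total weight at most one. Thus $\mathbb EY/2\le\mathbb E|B|\le s$. ∎

We combine these estimates through an entropy comparison, which handles graphs where adjacent nodes have very different degrees.

**Lemma 4.6.** *We have $\mathbb E|\gamma|\le31s^{3/5}$.*

*Proof.* Put $\Delta=s^{4/5}$. Call $x$ *low* if $c_x\le\Delta$ and *high* otherwise. Let $\ell_-$ and $\ell_+$ count the low and high nodes of $\gamma$. Lemma 4.3 gives
$$\mathbb E\ell_-\le7(s\Delta)^{1/3}=7s^{3/5}. \tag{8}$$
For $x\in W$, define
$$a_x=\sqrt{\min\{\max\{c_x,\Delta\},s\}},\qquad
\theta_x=\frac1{c_x}\Big(\kappa_x+\sum_{z\in N_x\cap W}\frac{a_x}{a_z}\Big).$$
Note that $a_x\ge1$ and $a_x/a_z\le s^{1/10}$ for all $x,z$.

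*Step 1: entropy comparison.* Consider the chain on $W$ that moves from $x$ to a neighbor $z\in W$ with probability $a_x/(a_zc_x\theta_x)$ and stops with probability $\kappa_x/(c_x\theta_x)$. It follows $\eta=(x_1,\ldots,x_\ell)$ and then stops with probability
$$K(\eta)=\kappa_{x_\ell}\frac{a_{x_1}}{a_{x_\ell}}\prod_{i=1}^\ell\frac1{c_{x_i}\theta_{x_i}}.$$
These probabilities sum to at most one over self-avoiding paths with a given start. Conditionally on $F$ and $v_k\in W$, Jensen's inequality thus gives $\mathbb E\ln(P_W(\gamma)/K(\gamma))\ge0$. By (3),
$$0\le\tfrac1{10}\ln s+\mathbb E\sum_{x\in\gamma}\ln(2\theta_x).$$
This also holds when $v_k\in F$, so it holds unconditionally.

A low node has the smallest possible value of $a_x$, whence $\theta_x\le1$ and $\ln(2\theta_x)\le1$. For high nodes we use $\ln u\le u-1$. Therefore
$$\mathbb E\ell_+\le\tfrac1{10}\ln s+\mathbb E\ell_-+2\,\mathbb E\sum_{x\in\gamma\text{ high}}\theta_x. \tag{9}$$

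*Step 2: splitting $\theta_x$.* For $x\in\gamma$, conditioning on the first step gives
$$c_xe_\gamma(x)=\kappa_x+\sum_{z\in N_x\cap W}(1-b(z)).$$
If $x$ is high, then $a_x/c_x\le c_x^{-1/2}\le s^{-2/5}$. Split each term $a_x/a_z$ of $\theta_x$ using $1=(1-b(z))+b(z)$. This yields
$$\sum_{x\in\gamma\text{ high}}\theta_x\le s^{1/10}\sum_{x\in\gamma}e_\gamma(x)+s^{-2/5}Z,
\qquad Z=\sum_{z\in W}\frac{\delta_zb(z)}{a_z}. \tag{10}$$

*Step 3: bounding $Z$.* The nodes of $\gamma$ contribute at most $2m(\gamma)$ to $Z$. For $z\in W\setminus\gamma$, we have
$$c_zb(z)=\sum_{y\in N_z\cap W}b(y)\le\beta,\qquad \frac{c_z}{a_z^2}\le1+\frac{c_z}s.$$
Hence $\sum_{z\in W\setminus\gamma}c_zb(z)^2/a_z^2\le\beta+\beta^2/s$. Using $\delta_z\le1+\sqrt{\delta_z(\delta_z-1)}$ and the Cauchy–Schwarz inequality, we obtain
$$Z\le2m(\gamma)+\beta+\sqrt{Y(\beta+\beta^2/s)}.$$
A second application of Cauchy–Schwarz, with Lemmas 4.1 and 4.5, gives $\mathbb EZ\le(3+\sqrt6)s\le6s$.

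Together with Lemma 4.4, this bounds the expectation of (10) by $8s^{3/5}$. Now (8) and (9) give $\mathbb E\ell_+\le24s^{3/5}$. Adding (8) completes the proof. ∎

Summing over the rounds gives our main upper bound.

**Theorem 4.7.** *For every unweighted simple graph $\mathcal G$ and every $1\le p\le n$,*
$$r(\mathcal G,p)\le\min\Big\{1+\bar d,\ \ 21\big((1+\bar d)n/p\big)^{1/3},\ \ 155\,(n/p)^{3/5}\Big\}.$$
*Moreover, $r(\mathcal G,p)\le r(\mathcal G,1)\le(n+2m)^{1/3}$.*

*Proof.* The forest is the union of the paths of $p$ seeds, each of which is uniform. Hence $r(\mathcal G,p)\le r(\mathcal G,1)$. Summing (5) gives $r(\mathcal G,1)\le1+\bar d$, which is the walk-length bound of [15] with the seed counted. For $X=V$ we have $\sigma^2\le1+\bar d$, so Lemma 4.3 with $k=1$ gives $r(\mathcal G,1)\le(n+2m)^{1/3}$.

Now fix $\Phi$ and a node with $un$ descendants. With $p$ distinct seeds, it belongs to $V_\phi$ with probability at most $\min\{1,pu\}$. With $p$ independent seeds, the probability is
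$$1-(1-u)^p\ge\tfrac12\min\{1,pu\}. \tag{11}$$
Thus $p\,r(\mathcal G,p)$ is at most twice the expected total size of the first $p$ branches for independent seeds. Apply Lemmas 4.3 and 4.6 with $s=n/k$, and use $\sum_{k\le p}k^{-\alpha}\le p^{1-\alpha}/(1-\alpha)$ for $\alpha=1/3$ and $\alpha=3/5$. ∎

## 5 Matching Lower Bounds

### 5.1 A Ring of Communities

The extremal graphs are rings of $M$ communities, each with $t^2$ nodes. The walk changes community about once every $t$ steps, and it lives long enough to travel around a constant fraction of the ring.

Let $M$ be a positive multiple of $4$, let $q\ge2$ be an integer, and put $t=qM^2$. The graph $\mathcal H(M,q)$ has nodes
$$(i,u,\alpha,\alpha')\in\mathbb Z_M\times[q]^2\times[M^2]\times[M^2],$$
where $i$ indexes the community. There are two types of edges:

- An *inner edge* joins two nodes with the same $i$ whose labels $u$ differ in exactly one coordinate.
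- A *link* joins two nodes of consecutive communities with the same $u$ and the same $\alpha$.

The graph is simple and regular, with $q^2M^5$ nodes. Every node has $c_x=c$, where
$$c=1+2(q-1)M^4+2M^2,\qquad tM^2\le c\le2tM^2=2qM^4.$$

**Lemma 5.1.** *Every node of $\mathcal H(M,q)$ has expected depth at least $qM^3/(4\cdot10^6)$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the vectors that are constant on communities, so that $\Pi_{xx}=t^{-2}$. The range of $\Pi$ is invariant under $L$. On it, $L$ acts as $M^2L_C$, where $L_C$ is the Laplacian of the $M$-cycle. The eigenvalues of $L_C$ are $\mu_j=4\sin^2(\pi j/M)$ for $0\le j<M$, and $\prod_{j=1}^{M-1}\mu_j=M^2$.

The inner Laplacian of a community has a simple eigenvalue $0$. Its other eigenvalues are $qM^4$, $2qM^4$ and $2(q-1)M^4$. Hence $L\succeq(c/2)I$ on the kernel of $\Pi$.

*Step 1: the path uses many links.* The root of $x$ is $y$ with probability $\omega_{xy}$. Its community therefore has a distribution given by a row of $(I+M^2L_C)^{-1}$. Since $M^2\mu_j\ge16j^2$ for $j\le M/2$, Fourier expansion bounds every entry of this matrix by
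$$\frac1M\sum_{j=0}^{M-1}\frac1{1+M^2\mu_j}\le\frac1M\Big(1+2\sum_{j\ge1}\frac1{16j^2}\Big)\le\frac5{4M}.$$
Fewer than $M/2$ communities are at cyclic distance less than $M/4$ from that of $x$. With probability at least $3/8$, the path of $x$ thus uses at least $M/4$ links.

*Step 2: no single path is too likely.* Put $Q'=Q+M^2\Pi$. Then
$$\frac{\det Q'}{\det Q}=\prod_{j=0}^{M-1}\Big(1+\frac{M^2}{1+M^2\mu_j}\Big)\le(1+M^2)\prod_{j=1}^{M-1}\frac5{\mu_j}\le5^M.$$
Let $P=I-Q/c$ be the transition matrix of the absorbing walk. Its eigenvalues $\lambda$ on the kernel of $\Pi$ are at most $1/2$, so they satisfy $(1-\lambda)^{-1}\le1+\lambda+2\lambda^2$. This polynomial is positive for all real $\lambda$. Treating the kernel and the range of $\Pi$ separately, we get
$$c\,Q'^{-1}\preceq I+P+2P^2+\frac c{M^2}\Pi.$$
Since $P_{xx}=0$ and $(P^2)_{xx}\le1/c\le1/(16t)$, it follows that $c\,(Q'^{-1})_{xx}\le1+3/t$.

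Let $\eta$ be a self-avoiding path from $x$ with $\ell$ nodes. We apply in turn (2), the relation $Q\preceq Q'$, Jacobi's complementary minor identity and Hadamard's inequality:
$$P_V(\eta)\le\frac{\det Q'_{V\setminus\eta}}{\det Q}
=\frac{\det Q'}{\det Q}\det\big((Q'^{-1})_\eta\big)
\le5^M\mathrm e^{3\ell/t}c^{-\ell}. \tag{12}$$

*Step 3: short paths rarely use many links.* Let $\varepsilon=10^{-6}$. The factor $c^{-\ell}$ is the probability that the absorbing walk has trajectory exactly $\eta$. Each step of this walk uses a link with probability $2M^2/c\le2/t$. By a union bound, the sum of $c^{-\ell}$ over paths with at most $\varepsilon Mt$ nodes and at least $M/4$ links is at most
$$\binom{\lfloor\varepsilon Mt\rfloor}{M/4}\Big(\frac2t\Big)^{M/4}\le(8\mathrm e\varepsilon)^{M/4}.$$
By (12), the path of $x$ is of this kind with probability at most $(5000\,\mathrm e^{1+12\varepsilon}\varepsilon)^{M/4}\le1/8$. Combined with Step 1, this gives
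$$\mathbb P\big(\operatorname{depth}(x)>\varepsilon qM^3\big)\ge\tfrac14.\qquad∎$$

### 5.2 The Worst-Case Size

Define $\Lambda(d,s)=\min\{d,(ds)^{1/3},s^{3/5}\}$. The following theorem solves Problem 1.

**Theorem 5.2.** *For all $1\le p\le n$ and $d\ge1$, we have $R(n,p,d)=\Theta(\Lambda(d,n/p))$, with absolute implied constants.*

*Proof.* The upper bound is Theorem 4.7. For the lower bound, put $C=2^{12}$. If $d<C$ or $n/p<C$, then $\Lambda(d,n/p)\le C$ and the bound $r\ge1$ suffices. Otherwise set $d_0=d/C$ and $s_0=n/(Cp)$, and choose real numbers $\xi,\zeta\ge1$ as follows.

| Range of $d_0$ | $\xi$ | $\zeta$ | $\zeta\xi^3=\Lambda(d_0,s_0)$ |
|---|---|---|---|
| $d_0\le s_0^{1/2}$ | $1$ | $d_0$ | $d_0$ |
| $s_0^{1/2}<d_0\le s_0^{4/5}$ | $(d_0^2/s_0)^{1/3}$ | $(s_0^4/d_0^5)^{1/3}$ | $(d_0s_0)^{1/3}$ |
| $d_0>s_0^{4/5}$ | $s_0^{1/5}$ | $1$ | $s_0^{3/5}$ |

In each case, $\zeta^2\xi^5\le s_0$ and $\zeta\xi^4\le d_0$. Take $M=4\lfloor\xi\rfloor$ and $q=2\lfloor\zeta\rfloor$. Then $\mathcal H(M,q)$ has $n_0\le n/p$ nodes and degree at most $d/4$, and
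$$qM^3\ge\Lambda(d_0,s_0)\ge\Lambda(d,n/p)/C.$$

Let $\mathcal G$ consist of $\lfloor n/n_0\rfloor$ disjoint copies of this graph, padded with isolated nodes. Distinct seeds hit a given set at least as often as independent seeds do. By (11), each copy contains a seed with probability at least $pn_0/(2n)$. The expected number of copies containing a seed is therefore at least $p/4$. The forest is independent of the seeds and uniform on each copy. By Lemma 5.1, each such copy contributes $\Omega(qM^3)$ nodes in expectation. ∎

For $d\ge2$, the theorem also holds for connected graphs. In the case where $r\ge1$ suffices, take a path. Otherwise, join the components above in a chain by single edges, which keeps $\bar d\le d$. Each copy meets at most two new edges. Deleting these from a rooted forest, and making their child endpoints roots, is a map with at most nine preimages per forest. Thus both are absent with probability at least $1/9$, and conditionally on this event the forest on the copy is uniform.

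## 6 Cut Edges and Sampling Time

### 6.1 Edges Between Different Trees

The forest estimator assigns the same opinion to all nodes of a tree. Its values can therefore differ only across edges joining different trees. Let $\operatorname{cut}(\Phi)$ be the number of these edges.

**Theorem 6.1.** *For every unweighted simple graph,*
$$\mathbb E\operatorname{cut}(\Phi)=\frac n2\big(r(\mathcal G,1)-1\big).$$
*For $n\ge2$ and $d\ge1$, its maximum over graphs with $n$ nodes and $\bar d\le d$ is $\Theta\big(\min\{nd,\ n^{4/3}d^{1/3},\ n^{8/5}\}\big)$.*

*Proof.* Take a rooted forest, a node $v$, and an edge $(x,\pi(x))$ on the path of $v$. Delete the edge and make $v$ the root of the detached tree. The result is a rooted forest together with an ordered edge $(x,y)$ between different trees.

This map is a bijection. To invert it, let $v$ be the root of the tree of $x$, add the edge, and keep the root of the tree of $y$. Consequently,
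$$\sum_v\mathbb E[\operatorname{depth}(v)-1]=2\,\mathbb E\operatorname{cut}(\Phi),$$
which is the identity.

The second claim follows from Theorem 5.2 with $p=1$, except for the lower bound when $R(n,1,d)<2$. In that case $\Lambda(d,n)=O(1)$, and a graph of $\lfloor n/2\rfloor$ disjoint edges has $\mathbb E\operatorname{cut}(\Phi)=\lfloor n/2\rfloor/3$. ∎

### 6.2 Sampling Time

Let $T(\mathcal G,p)$ be the expected number of node visits made by PFS to produce one forest from a uniform $p$-element seed set. Theorem 4.2 of [15] states that this is $O(rp)$. Its proof adds the expected costs $c_x\omega_{xx}\le2$ over the nodes of $V_\phi$. However, membership in $V_\phi$ is correlated with the cost of a node, and the statement fails in general.

**Theorem 6.2.** *Let $1\le p\le n$, $d\ge1$ and $j=\lfloor\min\{d,n/p\}\rfloor$. The maximum of $T(\mathcal G,p)$ over unweighted simple graphs with $n$ nodes and $\bar d\le d$ is $\Theta(pj)$. Some such graph satisfies*
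$$T(\mathcal G,p)\ge\frac{\sqrt j}{12}\,p\,r(\mathcal G,p).$$

*Proof.* An absorbing walk from a uniform node makes $1+\bar d$ visits on average, so $T\le p(1+\bar d)$. A complete run of Wilson's algorithm makes $\sum_xc_x\omega_{xx}\le2n$ random choices on average [11, 17], so $T\le2n+p$. Together these give $T=O(pj)$.

For the lower bound, take $\lfloor n/j\rfloor$ disjoint copies of $K_j$, padded with isolated nodes. As in Theorem 5.2, at least $p/4$ copies contain a seed on average. The first walk in each makes $j$ visits in expectation. Hence $T\ge pj/4$.

By (2), a given path with $\ell$ nodes in $K_j$ has probability $(\ell+1)/(j+1)^\ell$. There are $\prod_{i=1}^{\ell-1}(j-i)$ such paths from a given node. Induction on $\ell$ gives
$$\mathbb P(\operatorname{depth}(x)>\ell)=\prod_{i=1}^\ell\frac{j-i}{j+1}\le\mathrm e^{-\ell^2/(2j)}\qquad(0\le\ell\le j).$$
Thus $r(\mathcal G,p)\le r(\mathcal G,1)\le1+\sqrt{\pi j/2}\le3\sqrt j$, which proves the last claim. ∎

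The parameter $r$ therefore measures the space needed to store the sampled forests. For uniform seeds, the time bounds of [15] remain valid with $1+\bar d$ in place of $r$.

## 7 Conclusions

We determined the worst-case expected size of a partial rooted forest, up to absolute constants, as a function of the number of nodes, the number of seeds and a bound $d$ on the average degree. The walk-length bound has the optimal order up to $d=(n/p)^{1/2}$. Beyond that point the worst-case size grows as the cube root of $d$, and it saturates at $p^{2/5}n^{3/5}$. We also obtained the sharp bound $O(n^{8/5})$ on the expected number of edges between trees, and separated sampling time from forest size.

Our results concern unweighted simple graphs and uniform seeds. The constants are not optimized, and they are too large to account numerically for the values $r<15$ measured in [15]. Natural next steps are tail bounds, the maximum depth of the forest, and FJ models with non-uniform stubbornness.
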